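\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Bounding Conditional Value-at-Risk via the Smaller of Two Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Pariente and Indelman that bounds the CVaR of a random variable $X$ through an auxiliary random variable $Y$ with a nearby distribution function. Their upper and lower bounds come from a single inequality, read once for the pair $(X,Y)$ and once for $(Y,X)$. We obtain that inequality directly from the minimization that defines CVaR, by evaluating it at the smaller of two thresholds. The proof uses no quantiles, extremal distributions or stochastic dominance, and it needs no assumption on the support of $Y$.
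\end{abstract}

\section{Introduction}
An agent that must avoid rare and costly outcomes often measures its exposure by the Conditional Value-at-Risk (CVaR) of its cost. It seldom has the true cost distribution, and works with a sample or a simplified model. Any safety guarantee then depends on how far the CVaR can move when one distribution is replaced by another.

CVaR can be defined by a minimization over a scalar threshold \citep{ru00}, and it also equals an average of quantiles \citep{at02,ru02}. \citet{tl19} bounded it from samples by shifting the empirical cumulative distribution function (CDF), as \citet{anderson69} had done for the mean. \citet[Theorem~4.1]{ll23} showed that such shifted CDFs are extremal for every monotone risk measure. \citet[Theorem~2.4]{pi25} used the same kind of construction to bound $\CVaR_\alpha(X)$ in closed form by CVaR values of an auxiliary variable $Y$ at other confidence levels. One of their four bounds was printed without a necessary factor $1/\alpha$, which they restored in \citet[Theorem~5.1]{pi26}.

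In this paper, we prove all four bounds, in the corrected form. The bounds are due to Pariente and Indelman. Our contribution is the proof, which has three features:
\begin{enumerate}
\item It treats the upper and lower bounds together, through one inequality that takes two displayed lines to establish.
\item It works from the definition of CVaR. Its only tool is the formula that writes an expectation as an integral of tail probabilities.
\item It needs fewer assumptions. The support of $Y$ plays no role, and the principal lower bound holds with no support condition at all.
\end{enumerate}
All proofs appear in full in the main text.

\section{Preliminaries}
As in \citet{pi25}, random variables are real-valued and integrable. They may have atoms. For a random variable $Z$, let $F_Z(z)=P(Z\le z)$ and
\begin{equation}\label{eq:tail}
\pi_Z(w)\triangleq\E[(Z-w)^+]=\int_w^\infty P(Z>z)\,dz,
\end{equation}
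where $x^+=\max(x,0)$. The second equality is obtained by taking expectations in $(Z-w)^+=\int_w^\infty 1_{Z>z}\,dz$. The CVaR at confidence level $\alpha\in(0,1]$ is \citep{ru00}
\begin{equation}\label{eq:def}
\CVaR_\alpha(Z)\triangleq\inf_{w\in\R}\Bigl\{w+\frac1\alpha\pi_Z(w)\Bigr\},
\end{equation}
which is also the definition adopted by \citet{pi25}. We call $w$ a threshold. To clear denominators, write
\begin{equation}\label{eq:T}
T_Z(s)\triangleq\inf_{w\in\R}\{sw+\pi_Z(w)\}=s\CVaR_s(Z),\qquad s\in[0,1].
\end{equation}
At $s=0$ the infimum is $0$, and the product $s\CVaR_s(Z)$ is read as $0$. Since $(Z-w)^+\ge s(Z-w)$, we have $T_Z(s)\ge s\E[Z]$. In particular, $T_Z$ is finite and $T_Z(1)\ge\E[Z]$.

\section{Problem Formulation}
Suppose that one of the differences $F_Y-F_X$ and $F_X-F_Y$ is at most $\epsilon$ everywhere. The task is to deduce from \eqref{eq:def} an upper bound on $\CVaR_\alpha(X)$ in the first case and a lower bound in the second. The bounds may involve $\alpha$, $\epsilon$, the distribution of $Y$, and a bound on the support of $X$.

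\section{Theoretical CVaR Bounds}
In this section, we state and prove the bounds, and then compare the statement and the proof with earlier ones. Pariente and Indelman assume $X\le b_X$ and $Y\le b_Y$ for the upper bound, and $X\ge a_X$ and $Y\ge a_Y$ for the lower bound. Their theorem is the case $b=\max(b_X,b_Y)$, $a=\min(a_X,a_Y)$ of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1]$, $\epsilon\in[0,1]$ and random variables $X$ and $Y$.
\begin{enumerate}
\item \textbf{Upper bound:} Suppose that $F_Y(z)-F_X(z)\le\epsilon$ for all $z\in\R$, and that $P(X\le b)=1$.
\begin{enumerate}
\item If $\alpha>\epsilon$, then
\begin{equation}\label{eq:upper}
\CVaR_\alpha(X)\le\frac\epsilon\alpha\,b+\Bigl(1-\frac\epsilon\alpha\Bigr)\CVaR_{\alpha-\epsilon}(Y).
\end{equation}
\item If $\alpha\le\epsilon$, then $\CVaR_\alpha(X)\le b$.
\end{enumerate}
\item \textbf{Lower bound:} Suppose that $F_X(z)-F_Y(z)\le\epsilon$ for all $z\in\R$.
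\begin{enumerate}
\item If $\alpha+\epsilon\le1$, then
\begin{equation}\label{eq:lower}
\CVaR_\alpha(X)\ge\Bigl(1+\frac\epsilon\alpha\Bigr)\CVaR_{\alpha+\epsilon}(Y)-\frac\epsilon\alpha\CVaR_\epsilon(Y).
\end{equation}
\item If $\alpha+\epsilon>1$ and $P(X\ge a)=1$, then
\begin{equation}\label{eq:lower2}
\CVaR_\alpha(X)\ge\frac1\alpha\Bigl(\E[Y]-\epsilon\CVaR_\epsilon(Y)+(\alpha+\epsilon-1)a\Bigr).
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that whenever random variables $U,V$ satisfy $F_V-F_U\le\epsilon$, that is, $P(U>z)\le P(V>z)+\epsilon$ for all $z$,
\begin{equation}\label{eq:key}
T_U(\beta+\epsilon)\le T_V(\beta)+T_U(\epsilon)\qquad\text{for }0\le\beta\le1-\epsilon.\tag{$\ast$}
\end{equation}
Take any $v,w\in\R$ and let $t=\min(v,w)$. The interval $(t,w)$, which may be empty, lies inside $(v,\infty)$. Hence, by \eqref{eq:tail},
\[
\pi_U(t)-\pi_U(w)=\int_t^w P(U>z)\,dz\le\pi_V(v)+\epsilon(w-t).
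\]
Together with $\beta t\le\beta v$, this gives
\[
T_U(\beta+\epsilon)\le(\beta+\epsilon)t+\pi_U(t)\le\bigl[\beta v+\pi_V(v)\bigr]+\bigl[\epsilon w+\pi_U(w)\bigr].
\]
Taking the infimum over $v$ and $w$ proves \eqref{eq:key}.

\medskip\noindent\textbf{Upper bound:}
The threshold $w=b$ in \eqref{eq:T} gives $T_X(s)\le sb$, and $s=\alpha$ proves 1(b). For 1(a), use \eqref{eq:key} with $(U,V,\beta)=(X,Y,\alpha-\epsilon)$ to get $T_X(\alpha)\le T_Y(\alpha-\epsilon)+\epsilon b$, and divide by $\alpha$.

\medskip\noindent\textbf{Lower bound:}
For 2(a), use \eqref{eq:key} with $(U,V,\beta)=(Y,X,\alpha)$ to get $T_X(\alpha)\ge T_Y(\alpha+\epsilon)-T_Y(\epsilon)$, and divide by $\alpha$. For 2(b), note that on $w\le a$ the function $\alpha w+\pi_X(w)=\E[X]-(1-\alpha)w$ is non-increasing. The infimum $T_X(\alpha)$ may therefore be taken over $w\ge a$, where $\alpha w\ge(1-\epsilon)w+(\alpha+\epsilon-1)a$. Thus
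\[
T_X(\alpha)-(\alpha+\epsilon-1)a\ \ge\ T_X(1-\epsilon)\ \ge\ T_Y(1)-T_Y(\epsilon)\ \ge\ \E[Y]-T_Y(\epsilon),
\]
the middle step being \eqref{eq:key} with $(U,V,\beta)=(Y,X,1-\epsilon)$. This rearranges to \eqref{eq:lower2}.
\end{proof}

The factor $1/\alpha$ in \eqref{eq:lower2} is the one missing from Theorem~2.4 of \citet{pi25} and present in \citet{pi26}. It cannot be dropped in general. For $X=Y=a=-1$ and $\alpha=\epsilon=3/4$, the version without it asserts $-1\ge-3/4$, whereas \eqref{eq:lower2} is an equality. When $\CVaR_\alpha(X)\ge0$, for instance for non-negative costs, the earlier version is true and follows from \eqref{eq:lower2}, because then $\CVaR_\alpha(X)\ge\alpha\CVaR_\alpha(X)$.

The proof in \citet{pi25} defines two functions with four branches each, verifies that both are CDFs, and checks branch by branch that they enclose $F_X$.\footnote{We compare with the 2025 proof. We have not examined the appendix of \citet{pi26}, to which the proof of the restated theorem is deferred.} It then invokes the monotonicity of CVaR under stochastic dominance and the representation
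\begin{equation}\label{eq:quantile}
T_Z(s)=\int_0^s Q_Z(u)\,du,\qquad Q_Z(u)\triangleq\inf\{z:P(Z>z)\le u\},
\end{equation}
and estimates the resulting integrals separately for the two bounds. The extremal CDFs of \citet{ll23} shorten the construction, but one still needs monotonicity and must still compute the CVaR of each. None of these steps occurs in the proof above.

One can also shorten the quantile argument by discarding the extremal CDFs and integrating the standard inequality $Q_U(u+\epsilon)\le Q_V(u)$. That route is brief once \eqref{eq:quantile} is granted. Starting from \eqref{eq:def}, however, \eqref{eq:quantile} is itself a theorem \citep{at02,ru02}, and it is needed for distributions with atoms. Its usual proof shows that $Q_Z$ carries the uniform law to the law of $Z$, identifies a quantile as an optimal threshold, and evaluates the objective there. The proof of \eqref{eq:key} works with arbitrary thresholds, so it does not even need an optimal one to exist.

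The method has precedents. Combining two thresholds into a third is a classical way to prove that CVaR is subadditive, where one takes $v+w$ \citep{pflug00,ew15}. Using one threshold for two distributions is a standard way to get Lipschitz bounds at a fixed confidence level; see, for example, \citet[Appendix~A.7]{lcx26}. Here the choice $\min(v,w)$ lets the discrepancy be absorbed into the confidence level. We do not claim that \eqref{eq:key} is new as a fact. By \eqref{eq:quantile}, it says that a range value-at-risk \citep{cds10} of $U$ is at most a CVaR of $V$, and it is closely related to the inequalities with additive levels of \citet[Theorem~1]{elw18}.

\section{Concentration Inequalities}
In this section, we record the sampling version of Theorem~\ref{thm:main}. The deduction follows \citet{tl19} and \citet{pi25}. Let $\hat F_Y$ be the empirical CDF of $n$ independent samples of $Y$, let $\delta\in(0,1/2]$, and put $\eta=\sqrt{\ln(1/\delta)/(2n)}$. The one-sided Dvoretzky--Kiefer--Wolfowitz inequality, with the constant of \citet{massart90}, states that each of the events
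\begin{equation}\label{eq:dkw}
\sup_z\bigl(\hat F_Y(z)-F_Y(z)\bigr)\le\eta,\qquad\qquad\sup_z\bigl(F_Y(z)-\hat F_Y(z)\bigr)\le\eta
\end{equation}
has probability at least $1-\delta$.

\begin{corollary}\label{cor:sample}
Assume the hypotheses of either part of Theorem~\ref{thm:main}. With probability at least $1-\delta$, statements (a) and (b) of that part hold for all $\alpha\in(0,1]$, with the distribution of $Y$ replaced by $\hat F_Y$ and with $\epsilon$ replaced by $\epsilon'=\min(\epsilon+\eta,1)$.
\end{corollary}

\begin{proof}
In part 1, the first event in \eqref{eq:dkw} implies $\hat F_Y-F_X\le\epsilon'$. In part 2, the second implies $F_X-\hat F_Y\le\epsilon'$. For each sample in the relevant event, apply Theorem~\ref{thm:main} to $X$ and a random variable with CDF $\hat F_Y$.
\end{proof}

The choice $Y=X$ and $\epsilon=0$ gives confidence bounds from samples of $X$ itself. As \citet{pi25} observed, these are the bounds of \citet{tl19} written in terms of empirical CVaR.

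\section{Conclusions}
We derived the CVaR bounds of Pariente and Indelman from the single inequality \eqref{eq:key}, which follows from the definition of CVaR by taking the smaller of two thresholds. Exchanging $X$ and $Y$ in that inequality passes from the upper bound to the lower bound. The argument covers discrete and continuous distributions alike, and shows that the auxiliary distribution need not have bounded support.

\end{document}
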